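# Augmented Synchronization Detectability Without Non-Degeneracy for Regular Park Machines in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engineers infer that a power system has settled once its bus frequencies and voltages have. Yang, Liu, Liu and Hill named the validity of this inference augmented synchronization (AS) detectability, and gave sufficient conditions for non-degenerate solutions. However, every solution is degenerate as soon as a bus carries one two-axis machine or two flux-decay machines. Here, we remove non-degeneracy for Park machines with any number of stable linear rotor circuits, no stator resistance, and linear non-resonant speed controllers, alongside devices that settle under constant voltage. Finitely many machines may share a bus if they are *regular*: either classical, or with axes that differ in one of two leading high-frequency coefficients. First, we prove by continuation to complex time that such machines cannot mask one another's oscillations. Then, we show that all solutions with bounded non-angle states are AS-detectable if and only if there is no operating point at which an unexcited machine runs as an induction machine. Under further stated conditions, boundedness is automatic and a finite observation bounds the rotor speeds.

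**Index Terms.** Power system transient stability, augmented synchronization, AS-detectability, degenerate solutions.

## I. Introduction

Transient stability concerns all the states of a power system, yet it is usually judged from bus voltages and frequencies alone. Rotor fluxes and controller states are not seen, and a plant with several units may be seen only through their total output. The judgment is sound only if no internal motion can persist behind steady terminal quantities.

Yang, Liu, Liu and Hill [1] made this question precise. They call a solution AS-detectable if convergence to augmented synchronization implies convergence to the equilibrium set. Their main results [1, Theorems 2–4] give sufficient conditions for *non-degenerate* solutions, along which the Jacobian of the power balance with respect to the states entering it has full column rank. They also conjecture that AS-detectability is common in power systems [1, Remark 4]. Our comparisons and statement numbers refer to the arXiv text of [1].

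Non-degeneracy is a strong restriction. A bus has two balance equations, so at most two of its states may enter them. A two-axis machine contributes three such states, and a pair of flux-decay machines contributes four. Systems containing either have no non-degenerate solution. For parallel machines the difficulty is also physical: two identical units swinging against each other produce no change of total output to first order.

Related work does not settle this case. Equilibrium-free certificates [2], [3] derive stability from dissipativity conditions on the devices. The passivity criterion in [4] takes as a hypothesis that a steady bus output implies a steady bus state. The observers in [5] reconstruct one machine from its own terminal measurements, and the rank test in [6] gives local observability along regular trajectories. Joly [7] proves that convergence of an observation cell forces convergence of a whole network, but for generic vector fields, which does not decide the question for a given machine model.

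We therefore ask whether parallel machines can cancel exactly, and what condition should replace non-degeneracy. For the model of Section II, which covers all devices in the examples of [1], we obtain two answers.

- **No cancellation.** Let finitely many regular machines have constant voltage and constant excitation commands, nonzero for classical machines. If their total active and reactive power is constant, then each rotor has constant speed (Theorem 4). The machines may differ in order and parameters, and no damping or angle bound is assumed.
- **An exact criterion.** Under Assumptions 1 and 2, all bounded solutions, degenerate or not, are AS-detectable if and only if certain static equations have no solution (Theorem 6). This yields device-level tests, conditions that make boundedness automatic (Theorem 7), and a finite-window estimate (Theorem 8).

The main novelty is the first result. A machine alone at its bus is much easier, because its terminal power drives the swing equation directly, as exploited in [5]. A comment in the source file of [1] already anticipates the conclusion for one flux-decay machine. The pulsating torques used in Lemma 5 are classical [8]. Our proof of Theorem 4 borrows Zalcman's rescaling idea [10] and the dominant balances of Kowalevski–Painlevé analysis [11].

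Section II sets up the model. Sections III and IV answer the two questions in turn, Section V gives examples, and Section VI states what remains open.

*Notations:* $j=\sqrt{-1}$, a bar denotes complex conjugation, $\mathrm{col}$ stacks vectors, and $\|\cdot\|$ is the Euclidean norm. Positive constants $C$ may change from line to line. A matrix is *non-resonant* if it has no eigenvalue in $j\mathbb R\setminus\{0\}$.

## II. Problem Formulation

### A. Power System DAEs Model

Bus $i$ has voltage $z_i=(\theta_i,V_i)$ with $V_i>0$, and carries a finite, possibly empty, set $\mathcal G_i$ of machines. Its other devices, including voltage regulators, form a block

$$\dot\chi_i=F_i(\chi_i,z_i).\tag{1}$$

The block injects complex power $S_i^0(\chi_i,z_i)$ and sends an excitation command $e_k(\chi_i,z_i)$ to each $k\in\mathcal G_i$. The power balance is

$$S_i^0(\chi_i,z_i)+\sum_{k\in\mathcal G_i}(P_k+jQ_k)=N_i(z).\tag{2}$$

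The functions $F_i,S_i^0,e_k,N_i$ are locally Lipschitz. In particular, the network may be lossy and may contain static loads and infinite buses.

Each machine follows the Park model with an algebraic lossless stator and linear magnetic circuits [9]. Dropping indices, put $\phi=\delta-\theta$, $V_d=V\sin\phi$ and $V_q=V\cos\phi$. Then

$$
\begin{aligned}
\dot\delta&=\omega, & M\dot\omega&=P^g+c_g^T\eta-D\omega-P,\\
\dot\eta&=A_g\eta+b_g\omega, & \dot\zeta&=A_s\zeta+b_s\omega,\qquad E=e+c_s^T\zeta,\\
\dot\psi_d&=A_d\psi_d+b_dV_q+b_fE, & \dot\psi_q&=A_q\psi_q+b_qV_d,\\
I_d&=\kappa_fE-\kappa_dV_q-c_d^T\psi_d, & I_q&=\kappa_qV_d+c_q^T\psi_q,\\
P&=V_dI_d+V_qI_q, & Q&=V_qI_d-V_dI_q.
\end{aligned}\tag{3}
$$

All coefficients are real constants. The rotor fluxes $\psi_d,\psi_q$, the governor state $\eta$ and the stabilizer state $\zeta$ have arbitrary finite dimensions and may be absent. The operational admittances and the static field gain are

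$$Y_d(s)=\kappa_d+c_d^T(s-A_d)^{-1}b_d,\qquad Y_q(s)=\kappa_q+c_q^T(s-A_q)^{-1}b_q,$$

$$G_f=\kappa_f+c_d^TA_d^{-1}b_f.$$

**Assumption 1.**

1. Each machine has $M>0$ and $G_f\ne0$. The matrices $A_d,A_q,A_s$ are Hurwitz, and the stabilizer has a washout: $c_s^TA_s^{-1}b_s=0$.
2. The matrices $A_g$ and $A_m:=\begin{bmatrix}-D/M&c_g^T/M\\ b_g&A_g\end{bmatrix}$ are non-resonant.
3. For constant $z_i$, every solution of (1) that is bounded on $\mathbb R$ is constant. If $\mathcal G_i=\emptyset$, this is required only of solutions along which $S_i^0$ is constant.

**Remark 1.** Item 2 admits integral control and $D=0$. At a bus without machines, item 3 admits every device whose output Jacobian has the full rank required in [1] and which meets condition 2) of [1, Theorem 4]. Indeed, constant output freezes the states that enter the output, and that condition freezes the rest.

### B. Regular Machines

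**Definition 1.** A machine is *classical* if $\psi_d,\psi_q,\zeta$ are absent and $\kappa_d=\kappa_q$. It is *regular* if it is classical or

$$(\kappa_d,\ c_d^Tb_d)\ne(\kappa_q,\ c_q^Tb_q).\tag{4}$$

Condition (4) says that $Y_d-Y_q$ is not $O(s^{-2})$ at infinity. For a subtransient model it holds whenever $x_d''\ne x_q''$. If $x_d''=x_q''$, it fails only when the rotor parameters satisfy one more equation.

**Assumption 2.** Every machine that shares its bus with another machine is regular.

### C. Problem Statement

Let $x$ collect all states, with rotor angles taken modulo $2\pi$. A solution is a $C^1$ pair $(x(t),z(t))$ satisfying (1)–(3) for $t\ge0$. We call it *bounded* if all states other than the rotor angles are bounded, so pole slipping is allowed. Let $\mathcal E$ be the equilibrium set. Following [1], we consider two properties.

*Property 1:* $z(t)$ stays in a compact subset of $\{V_i>0\ \forall i\}$, and $\dot z(t)\to0$.

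*Property 2:* The distance from $(x(t),z(t))$ to $\mathcal E$ tends to zero.

A solution is *AS-detectable* if Property 1 implies Property 2. The lower bound on the voltages takes the place of the nonsingularity hypothesis [1, Assumption 1], which we do not need.

**Problem 1.** Which motions of parallel machines at constant voltage keep their total output constant?

**Problem 2.** Exactly when is every bounded solution AS-detectable?

**Remark 2.** Boundedness needs its own argument, even for non-degenerate solutions. Consider $\dot x=x/(1+x^2)$ and $0=z-\mathrm{col}(\cos x,2+\sin x)$, with $x(0)=1$. The solution is non-degenerate and has Property 1, but $x\to\infty$, while the only equilibrium has $x=0$. Hence the boundedness claim of [1, Lemma 1], and with it [1, Theorem 2], needs an extra hypothesis. We treat boundedness in Theorem 7.

## III. Why Parallel Machines Cannot Mask Each Other

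This section solves Problem 1. Throughout it, we fix finitely many regular machines with $M>0$ and $G_f\neq0$, a constant voltage with $V>0$, and constant commands $e_k$ that are nonzero for classical machines.

The idea is to let time be complex. In a scaling limit, all speeds that blow up in the same direction have residues of the same sign, so they cannot cancel. A motion with constant total output then has no singularity at all, and this forces uniform rotation.

### A. Complex Form of the Dynamics

For each machine put $w=e^{j\phi}$, $\nu=j\omega$ and $\xi=\mathrm{col}(\psi_d,\psi_q,\eta,\zeta)$. Define

$$a=\frac{V^2}{4M}(\kappa_d-\kappa_q),\qquad b=\frac{V^2}{4M}(c_d^Tb_d-c_q^Tb_q),$$

$$\ell^\pm=\frac{V}{2M}\left(c_d^T\psi_d\mp jc_q^T\psi_q-\kappa_fE\right),\qquad X^\pm=aw^{\pm2}+w^{\pm1}\ell^\pm .$$

Substituting $V_q=V(w+w^{-1})/2$ and $V_d=V(w-w^{-1})/(2j)$ in (3) gives

$$P=jM(X^+-X^-),\qquad Q=-M(X^++X^-)-\tfrac12V^2(\kappa_d+\kappa_q),\tag{5}$$

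$$\dot w=\nu w,\qquad \dot\nu=X^+-X^-+L_1(\nu,\xi),\qquad \dot\xi=L_2(w,w^{-1},\nu,\xi),\tag{6}$$

$$\dot\ell^\pm=bw^{\pm1}+b'w^{\mp1}+L^\pm(\nu,\xi).\tag{7}$$

Here $b'$ is a constant and $L_1,L_2,L^\pm$ are affine.

We regard (6) as a holomorphic ODE, with $w\in\mathbb C\setminus\{0\}$ and complex $\nu,\xi,t$. In this section, $x$ denotes the joint complex state of the machines. Let $\mathcal Z$ be the set of states whose local solution keeps both sums

$$h^\pm=\sum_kM_kX_k^\pm$$

constant. By the identity theorem, a solution that starts in $\mathcal Z$ stays there under analytic continuation. Moreover, $\mathcal Z$ is the common zero set of all Lie derivatives of $h^\pm$ of positive order. These are polynomials in $w_k^{\pm1},\nu_k,\xi_k$, so finitely many suffice by Hilbert's basis theorem. Thus $\mathcal Z$ is semialgebraic in the real and imaginary parts of $x$.

Regularity leaves three types of machine. We attach to each a weight $\gamma$, an integer $p$ and auxiliary variables $U^\pm$.

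| Type | Condition | $\gamma$ | $p$ | $U^\pm$ |
|---|---|---|---|---|
| I | $a\ne0$ | $1$ | $2$ | $0$ |
| II | $a=0$, $b\ne0$ | $3/2$ | $1$ | $bw^{\pm2}$ |
| III | classical: $a=0$, and $\ell^\pm$ is a nonzero constant | $2$ | $1$ | $0$ |

We measure the state by the semialgebraic functions

$$\Xi=\max_k(1+\|\xi_k\|)^{1/\gamma_k},\qquad \mu=\max_{k,\pm}\left\{|X_k^\pm|^{1/2},\ |w_k|^{\pm1/\gamma_k}\right\},$$

$$\Lambda=\max\left\{\Xi,\ \mu,\ \max_k|\nu_k|\right\}.$$

All three are at least $1$, and the sublevel sets of $\Lambda$ are compact subsets of the state space. For every machine, uniformly in $x$,

$$
\begin{aligned}
\dot\xi&=O(\Lambda^\gamma), & \dot\nu&=X^+-X^-+O(\Xi\Lambda),\\
\dot U^\pm&=\pm2\nu U^\pm, & \dot X^\pm&=\pm p\nu X^\pm+U^\pm+O(\Xi^{1/2}\Lambda^{5/2}).
\end{aligned}\tag{8}
$$

The first three relations follow from (6) and $1\le\gamma\le2$. By (7), the remainder in the last one is:

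- $w^{\pm1}(\dot\ell^\pm\mp\nu\ell^\pm)=O(\Xi\Lambda^2)$ for type I;
- $b'+w^{\pm1}L^\pm=O\big(\Lambda^{3/2}(\Lambda+\Xi^{3/2})\big)$ for type II;
- zero for type III.

Since $1\le\Xi\le\Lambda$, each has the stated order.

Consider a unit-speed segment in the time plane. By (6), (8) and $U^\pm=O(\Lambda^3)$, every term in the maximum defining $\Lambda$ has the form $|u|^{1/m}$, where $u$ changes at a rate at most $C\Lambda^{m+1}$. Hence $\Lambda$ is locally Lipschitz along the segment, with rate at most $C\Lambda^2$. So there is $c>0$ such that the solution through any $x$ is holomorphic on the disc $|t|<c/\Lambda(x)$ and satisfies

$$\Lambda\le2\Lambda(x)\quad\text{on that disc.}\tag{9}$$

### B. The Limit System

We first exclude cancellation among the leading terms of (8).

**Lemma 1.** Let finitely many triples $(\nu_k,X_k,U_k)$, holomorphic near $t=0$, satisfy

$$\dot\nu_k=X_k,\qquad \dot X_k=p_k\nu_kX_k+U_k,\qquad \dot U_k=2\nu_kU_k,\tag{10}$$

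where $p_k\in\{1,2\}$, and $U_k\equiv0$ if $p_k=2$. If $\sum_kM_kX_k$ is constant and all $M_k>0$, then every $X_k$ and $U_k$ vanishes identically.

*Proof.* If $X_k\equiv0$, then $U_k\equiv0$. Discard these indices and suppose that some remain. For each remaining index we find a nonconstant function $y$ and a polynomial $\Pi$ of degree $m\in\{2,3\}$ such that

$$\dot y=\Pi(y),\qquad p\nu=\Pi'(y).\tag{11}$$

If $U\equiv0$, then $X-p\nu^2/2$ equals a constant $c_1$. Take $y=\nu$ and $\Pi(y)=py^2/2+c_1$.

Otherwise $p=1$ and $U$ has no zero. Put $W=\sqrt U$ and $y=X/W$. Then $\dot W=\nu W$ and $\dot y=W$. From $\dot\nu=y\dot y$ we get $\nu=y^2/2+c_1$. From $\dot W=\nu\dot y$ we get $W=y^3/6+c_1y+c_2=:\Pi(y)$. This proves (11).

As $m\ge2$, there is a function $\Phi$, holomorphic near infinity, with $\Phi'=-1/\Pi$ and $\Phi(\infty)=0$. It satisfies $\Phi(y)\Pi'(y)\to m/(m-1)$ as $y\to\infty$. Choose $r_0$ so that $\Phi$ is holomorphic and nonzero on $r_0\le|y|<\infty$, and put $r_1=\frac12\min_{|y|=r_0}|\Phi(y)|$.

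Suppose $|y(t_1)|>r_0$ and $|\Phi(y(t_1))|<r_1$. On any segment from $t_1$ of length less than $r_1$ on which $y$ exists,

$$\Phi(y(t))=\Phi(y(t_1))-(t-t_1).\tag{12}$$

Indeed, (12) holds while $|y|>r_0$, and it prevents $y$ from reaching $|y|=r_0$.

It follows that $y$ is not entire. Otherwise Liouville's theorem would provide such a $t_1$, and (12) would produce a zero of $\Phi$ at a finite point with $|y|>r_0$.

Take the smallest radius of convergence among the $y_k$, and let $t_0$ be a singular point of one of them on that circle. All $y_k$ exist on the segment $[0,t_0)$. At least one is unbounded there, since a bounded solution of (11) continues through $t_0$.

For an unbounded $y_k$, apply (12) with $t_1$ near $t_0$. Unboundedness forces the right side to vanish at $t_0$, so $\Phi(y_k(t))=t_0-t$. Hence $y_k\to\infty$, and

$$(t_0-t)\nu_k(t)\to\frac{m_k}{p_k(m_k-1)}>0 .$$

For a bounded $y_k$ this limit is zero. Thus $(t_0-t)\sum_kM_k\nu_k$ has a positive limit. But $\sum_kM_k\nu_k$ has constant derivative, so it is bounded near $t_0$. This is a contradiction. ∎

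**Lemma 2.** If $x_n\in\mathcal Z$ and $\Xi(x_n)/\Lambda(x_n)\to0$, then $\mu(x_n)/\Lambda(x_n)\to0$.

*Proof.* It suffices to show that every such sequence has a subsequence with this property. Put $\lambda_n=\Lambda(x_n)\to\infty$. On the disc in (9), each $\xi_k$ moves by $O(\lambda_n^{\gamma_k-1})$, so $\Xi=o(\lambda_n)$ uniformly there.

Along the solution through $x_n$, the functions

$$\lambda_n^{-1}\nu_k(\tau/\lambda_n),\qquad \lambda_n^{-2}X_k^\pm(\tau/\lambda_n),\qquad \lambda_n^{-3}U_k^\pm(\tau/\lambda_n)$$

are uniformly bounded on $|\tau|<c$. By Montel's theorem, a subsequence converges locally uniformly. By (8), the limits, denoted by the same letters, satisfy

$$\dot\nu_k=X_k^+-X_k^-,\qquad \dot X_k^\pm=\pm p_k\nu_kX_k^\pm+U_k^\pm,\qquad \dot U_k^\pm=\pm2\nu_kU_k^\pm .$$

Both sums $\sum_kM_kX_k^\pm$ remain constant in the limit.

Pass to a further subsequence on which each machine has either $|w_k|\ge1$ at every $x_n$, or $|w_k|<1$ at every $x_n$. In the first group, $|X_k^-|\le C\Xi^2$ and $|U_k^-|\le C$ at $x_n$. The limits $X_k^-,U_k^-$ therefore vanish at $\tau=0$. They solve a homogeneous linear system, so they vanish identically. Likewise, the limits $X_k^+,U_k^+$ vanish in the second group.

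Lemma 1 now applies to $(\nu_k,X_k^+,U_k^+)$ in the first group and to $(-\nu_k,X_k^-,U_k^-)$ in the second. Hence, at $x_n$,

$$X_k^\pm=o(\lambda_n^2),\qquad U_k^\pm=o(\lambda_n^3).$$

It remains to check that $w_k^{\pm1}=o(\lambda_n^{\gamma_k})$. This follows from $aw^{\pm2}=X^\pm+O(\Xi\Lambda)$ for type I, from $bw^{\pm2}=U^\pm$ for type II, and from $\ell^\pm w^{\pm1}=X^\pm$ for type III. ∎

### C. A Linear Growth Bound

Lemma 2 leaves open the possibility that the speeds alone dominate. To exclude it we use two standard facts [12, Appendix A.2]:

- Finite infima and suprema over semialgebraic families are semialgebraic.
- A positive semialgebraic function on a half-line is asymptotic to $c_0s^q$ as $s\to\infty$, for some $c_0>0$ and $q\in\mathbb Q$.

**Lemma 3.** There is a constant $C$ such that $\Lambda\le C\,\Xi$ on $\mathcal Z$.

*Proof.* Suppose not. Then $\Lambda$ is unbounded on $\mathcal Z$, and

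$$u(s)=\inf\{\Xi(x):x\in\mathcal Z,\ \Lambda(x)\ge s\}$$

is finite, at least $1$, and satisfies $\liminf_{s\to\infty}u(s)/s=0$. Hence $u(s)\sim c_0s^q$ with $q<1$. Fix a rational $\beta$ with $\max\{q,1/2\}<\beta<1$. There are then points $x_n\in\mathcal Z$ with

$$\lambda_n:=\Lambda(x_n)\to\infty,\qquad \Xi(x_n)=o(\lambda_n^\beta).$$

Let $\mathcal Z_\beta=\{x\in\mathcal Z:\Xi\le\Lambda^\beta\}$. The function

$$s\mapsto\sup\{\mu(x)/\Lambda(x):x\in\mathcal Z_\beta,\ \Lambda(x)\ge s\}$$

is positive and semialgebraic, and it tends to zero by Lemma 2. So there is $\alpha\in(0,1-\beta)$ such that $\mu\le\Lambda^{1-\alpha}$ at all points of $\mathcal Z_\beta$ with large $\Lambda$. At these points, by (8),

$$\Lambda=\max_l|\nu_l|,\qquad |\dot\nu_l|\le C\Lambda^{2-\alpha}\quad\text{for all }l.\tag{13}$$

Start at $x_n$ with $n$ large, write $\lambda=\lambda_n$, and choose $k$ with $|\nu_k(0)|=\lambda$. Follow the segment

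$$t=r\,\overline{\nu_k(0)}/\lambda,\qquad 0\le r\le5\lambda^{-1}\log\lambda .$$

As long as $\lambda/2\le\Lambda\le2\lambda$ and $\Xi\le\Lambda^\beta$, the solution exists and (13) holds. During this time each $\nu_l$ moves by $O(\lambda^{1-\alpha}\log\lambda)=o(\lambda)$. Each $\xi_l$ moves by $O(\lambda^{\gamma_l-1}\log\lambda)$, which is $o(\lambda^{\beta\gamma_l})$ because $\gamma_l\le2$ and $\beta>1/2$.

Thus $\Lambda=(1+o(1))\lambda$ and $\Xi=o(\lambda^\beta)$. The assumed inequalities stay strict, and by continuity they hold on the whole segment. Along it,

$$\frac{d}{dr}\log|w_k|=\mathrm{Re}\,\frac{\nu_k(t)\overline{\nu_k(0)}}{\lambda}=(1+o(1))\lambda .$$

So $\log|w_k|$ increases by $(5+o(1))\log\lambda$. On the other hand, $|w_k|^{\pm1}\le\Lambda^2$ at both ends, which allows an increase of at most $4\log(2\lambda)$. This is a contradiction. ∎

**Theorem 4.** Consider finitely many regular machines (3) with $M>0$ and $G_f\ne0$, at a constant voltage with $V>0$. Let the commands $e_k$ be constant, and nonzero for classical machines. If $\sum_kP_k$ and $\sum_kQ_k$ are constant on a time interval of positive length, then every $\omega_k$ is constant.

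*Proof.* By (5), $h^+$ and $h^-$ are constant on the interval, so the motion lies in $\mathcal Z$. Lemma 3 and (8) give $\|\dot\xi_k\|\le C\Xi^{\gamma_k}$ on $\mathcal Z$. Along every unit-speed ray, $\Xi$ therefore grows at a rate at most $C\Xi$. Gronwall's inequality yields

$$\Lambda\le C\Xi\le Ce^{C|t|}.$$

The sublevel sets of $\Lambda$ are compact, so the solution extends to an entire function of $t$.

Each $w_k$ is entire and has no zero. Its logarithm is thus entire, with real part at most $C(1+|t|)$. By the Borel–Carathéodory inequality, $\log w_k$ is affine. Its derivative $\nu_k=j\omega_k$ is constant. ∎

## IV. When Practice Wisdom Works

We now solve Problem 2. Assumption 1 is in force throughout this section. We use the following elementary fact.

**(F)** If $A$ is non-resonant and $v_0$ is constant, every solution of $\dot v=Av+v_0$ that is bounded on $\mathbb R$ is constant.

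Indeed, $v$ is an exponential polynomial with exponents in $\{0\}\cup\mathrm{spec}(A)$. Boundedness on $\mathbb R$ leaves only imaginary exponents with constant coefficients.

### A. Induction States

Suppose that $V,\theta,e$ are constant and $\omega\equiv\sigma$. Then $(\zeta,\psi_d,\psi_q)$ obeys a Hurwitz linear system with constant and sinusoidal inputs. We call its unique solution that is bounded on $\mathbb R$ the *steady response*. On it, the washout gives $E=e$, and

$$I_d=G_fe-\frac V2\left(Y_dw+\overline{Y_d}\,w^{-1}\right),\qquad I_q=\frac V{2j}\left(Y_qw-\overline{Y_q}\,w^{-1}\right),$$

where $w=e^{j\phi}$ and $Y_d,Y_q$ are evaluated at $j\sigma$. Since $P-jQ=Vw(I_q-jI_d)$,

$$P-jQ=\frac{jV^2}{2}\,\overline{(Y_d+Y_q)}-jVG_fe\,w+\frac{jV^2}{2}(Y_d-Y_q)\,w^2 .\tag{14}$$

The last two terms are the familiar pulsations at slip frequency and twice slip frequency [8].

**Definition 2.** A machine is in an *induction state* if $\omega=\sigma\ne0$, the states $\zeta,\psi_d,\psi_q$ lie on the steady response, and

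$$e=0,\qquad Y_d(j\sigma)=Y_q(j\sigma),\tag{15}$$

$$A_g\eta+b_g\sigma=0,\qquad P^g+c_g^T\eta-D\sigma=V^2\,\mathrm{Im}\,Y_d(j\sigma).\tag{16}$$

By (14), such a machine keeps rotating uniformly under constant inputs, with the constant output $P+jQ=-jV^2Y_d(j\sigma)$.

**Lemma 5.** Let a machine have constant $V>0$, $\theta$ and $e$, and let $\omega\equiv\sigma$.

1. If $\sigma\ne0$, then (15) holds.
2. If the motion is bounded on $\mathbb R$, the machine is at an equilibrium or in an induction state.

*Proof.* The power $P(t)$ is the real part of (14) plus an exponential polynomial with exponents in the open left half-plane. By the swing equation, it also equals $P^g+c_g^T\eta-D\sigma$, whose exponents lie in $\{0\}\cup\mathrm{spec}(A_g)$. If $\sigma\ne0$, non-resonance forces the coefficients of $e^{j\sigma t}$ and $e^{2j\sigma t}$ to vanish. As $VG_f\ne0$, this gives (15).

If the motion is bounded on $\mathbb R$, it lies on the steady response, and $\eta$ is constant by (F). For $\sigma=0$ this is an equilibrium. For $\sigma\ne0$, the governor and swing equations give (16). ∎

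### B. A Necessary and Sufficient Condition

**Definition 3.** An *asynchronous operating point* is a point $(x,z)$ that satisfies (2) and $F_i=0$ for all $i$, at which every machine is at an equilibrium or in an induction state, and at least one is in an induction state.

These are static equations of power-flow type, with (15) and (16) imposed on the slipping machines.

**Theorem 6.** Let Assumptions 1 and 2 hold. Every limit point, as $t\to\infty$, of a bounded solution with Property 1 is an equilibrium or an asynchronous operating point. Moreover, all bounded solutions are AS-detectable if and only if the system has no asynchronous operating point.

*Proof.* Let $(x(t_n),z(t_n))\to(x^*,z^*)$ with $t_n\to\infty$. Since $\dot z\to0$, the shifts $z(t_n+\cdot)$ converge to $z^*$ locally uniformly. The derivative $\dot x$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of $x(t_n+\cdot)$ converges locally uniformly to a motion through $x^*$. This motion is bounded on $\mathbb R$ and satisfies (1)–(3) with $z\equiv z^*$.

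At a bus without machines, (2) makes $S_i^0$ constant along the motion. Item 3 of Assumption 1 therefore makes $\chi_i$ constant at every bus. Hence all $e_k$ and $S_i^0$ are constant. By (2), so is the total machine output at each bus.

A machine with constant $P$ has constant speed, by (F) applied to $A_m$. This covers a machine alone at its bus. It also covers a classical machine with $e=0$, for which $P=0$ and $Q=-\kappa_dV^2$.

After these machines are removed, the remaining ones at each bus still have constant total output. They are regular by Assumption 2, so Theorem 4 makes their speeds constant too. Lemma 5 now proves the first claim.

If there is no asynchronous operating point, all limit points lie in $\mathcal E$. The trajectory is precompact, so Property 2 follows. Conversely, an asynchronous operating point generates a bounded solution with constant $z$ and some $\omega_k\equiv\sigma\ne0$. This solution has Property 1, but its distance from $\mathcal E$ is at least $|\sigma|$. ∎

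### C. Compositional Conditions

The obstruction in Theorem 6 can be excluded one machine at a time. Consider the condition

$$Y_d(j\sigma)\ne Y_q(j\sigma)\quad\text{for all real }\sigma\ne0 .\tag{17}$$

**Theorem 7.** Let Assumptions 1 and 2 hold, and consider a solution with Property 1.

1. If the solution is bounded, and each machine satisfies (17) or $\liminf_{t\to\infty}|e_k(t)|>0$, then it has Property 2.
2. The solution is bounded if every $A_m$ is Hurwitz, at most one machine per bus has a stabilizer, and each block (1) has bounded state whenever $z_i(t)$ stays in a compact subset of $\{V_i>0\}$.

*Proof.* In case 1, no machine satisfies (15) with $\sigma\neq0$ at a limit point. By Theorem 6, all limit points are equilibria.

In case 2, all $\chi_i$, $e_k$ and $S_i^0$ are bounded. A machine without a stabilizer has bounded $E=e$. The Hurwitz conditions then bound its fluxes, hence $P$, and hence $(\omega,\eta)$. For the remaining machine at the bus, if any, (2) bounds $P$. The Hurwitz conditions then bound $(\omega,\eta)$, $\zeta$ and the fluxes, in that order. ∎

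### D. Observation over a Finite Window

Theorem 4 needs only a short time interval, which makes a quantitative version possible.

**Theorem 8.** Consider finitely many regular machines at one bus that satisfy items 1 and 2 of Assumption 1. Fix $B>1$ and $T>0$. Suppose that on $[0,T]$ the inputs are continuous and

$$B^{-1}\le V\le B,\qquad |e_k|,\ |\omega_k|,\ \|\xi_k\|\le B,$$

with $|e_k|\ge B^{-1}$ for each machine that violates (17). Let $\varepsilon$ be the largest oscillation on $[0,T]$ among $\theta$, $V$, the $e_k$, $\sum_kP_k$ and $\sum_kQ_k$. Then

$$\max_k|\omega_k(0)|\le C\varepsilon^{\alpha},$$

where $C,\alpha>0$ depend only on the machines, $B$ and $T$.

*Proof.* Freeze the inputs at their initial values. In the variables $(\cos\phi_k,\sin\phi_k,\omega_k,\xi_k,V,e_k)$, the frozen vector field and the output $h=(\sum_kP_k,\sum_kQ_k)$ are polynomial. The stated bounds define a compact semialgebraic set $\mathcal K$.

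Let $\mathcal L$ denote the Lie derivative along the frozen field. By Hilbert's basis theorem, there is $m\ge1$ such that

$$H=\sum_{l=1}^m\|\mathcal L^lh\|$$

vanishes only where all $\mathcal L^lh$, $l\ge1$, vanish. Classical machines violate (17), so their commands are nonzero on $\mathcal K$. Theorem 4 and part 1 of Lemma 5 then show that, on $\mathcal K$, $H=0$ implies $\omega_k=0$ for all $k$.

The Łojasiewicz inequality [13, Corollary 2.6.7] states that if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $v$ does, then $|u|\le C|v|^{\alpha_0}$ for some $\alpha_0>0$. Thus $\max_k|\omega_k|\le CH^{\alpha_0}$ on $\mathcal K$.

It remains to bound $H$ at the initial point. Frozen solutions from $\mathcal K$ are uniformly bounded on $[0,T]$, because the right side of (3) grows at most linearly. By Gronwall's inequality, the frozen and true solutions differ by $O(\varepsilon)$. So the frozen output varies by $O(\varepsilon)$.

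For $0<\tau\le\min\{1,T\}$, Taylor's formula bounds the polynomial $\sum_{l=1}^m(\mathcal L^lh)\,t^l/l!$ by $C(\varepsilon+\tau^{m+1})$ on $[0,\tau]$. Rescaling to $[0,1]$ and using equivalence of norms on polynomials of degree at most $m$, we get

$$\tau^mH\le C(\varepsilon+\tau^{m+1}).$$

For small $\varepsilon>0$, take $\tau=\varepsilon^{1/(m+1)}$. This proves the claim with $\alpha=\alpha_0/(m+1)$. For $\varepsilon=0$, let $\tau\to0$. For $\varepsilon$ bounded away from zero, the claim follows from $|\omega_k|\le B$. ∎

## V. Illustrative Examples

### A. Standard Machine Models

The two-axis machine, with positive reactances and time constants, reads

$$
\begin{aligned}
T_d\dot E_q'&=-E_q'-(x_d-x_d')I_d+E, & I_d&=(E_q'-V_q)/x_d',\\
T_q\dot E_d'&=-E_d'+(x_q-x_q')I_q, & I_q&=(V_d-E_d')/x_q' .
\end{aligned}
$$

The flux-decay machine drops $E_d'$ and has $I_q=V_d/x_q$.

**Proposition 1.** Let each bus carry any finite collection of classical machines with fixed nonzero internal voltage, flux-decay machines with $x_d>x_d'$, and two-axis machines with

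$$T_d(x_q-x_d')\ne T_q(x_d-x_q').\tag{18}$$

Suppose each machine has $M,D>0$, no stabilizer, and either constant mechanical power or a PI speed regulator with positive gains. Suppose each block (1) has the form $\dot\chi_i=A_i\chi_i+u_i(z_i)$ with $A_i$ Hurwitz. Then, in any network (2), every solution is AS-detectable.

*Proof.* Absorb the proportional gain in $D$. With integral gain $k_2>0$, we have $A_g=0$, and $A_m$ has characteristic polynomial $s^2+(D/M)s+k_2/M$. Without a regulator, $A_m=-D/M$. So $A_m$ is Hurwitz.

For a two-axis machine, $A_d=-x_d/(x_d'T_d)<0$ and $G_f=1/x_d$. Also,

$$Y_d(s)=\frac{1+T_ds}{x_d+x_d'T_ds},\qquad \kappa_d=\frac1{x_d'},\qquad c_d^Tb_d=-\frac{x_d-x_d'}{(x_d')^2\,T_d},$$

with analogous formulas on the $q$-axis. For real $\sigma\ne0$, the equality $Y_d(j\sigma)=Y_q(j\sigma)$ is equivalent to

$$T_d(x_q-x_d')=T_q(x_d-x_q'),\qquad x_d-x_q=\sigma^2T_dT_q(x_d'-x_q').\tag{19}$$

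Failure of (4) also implies the first equality in (19). Hence (18) gives both regularity and (17).

A flux-decay machine has the same $d$-axis. It is regular because $c_d^Tb_d\ne0=c_q^Tb_q$. It satisfies (17) because $Y_q$ is real while $\mathrm{Im}\,Y_d(j\sigma)\ne0$ for $\sigma\ne0$.

Classical machines are regular and have $e\ne0$. The Hurwitz blocks have bounded states under bounded inputs and satisfy item 3 of Assumption 1. Both parts of Theorem 7 therefore apply. ∎

Proposition 1 covers all solutions of the 9-bus system of [1], including the degenerate ones. It still applies when each generator is replaced by a plant of dissimilar two-axis units as above, in which case every solution is degenerate.

### B. Limits of the Results

**Example 1 (the obstruction occurs).** Take a two-axis machine with

$$(x_d,x_d',T_d)=(0.7,\,0.3,\,1),\qquad (x_q,x_q',T_q)=(0.6,\,0.1,\,0.5).$$

It is regular, and (19) holds at $\sigma=1$, where $Y_d=Y_q=(50+20j)/29$. Let $e=1-V$ and $P^g=D+20/29$, with no governor or stabilizer. Let the network draw $(20-50j)/29$ at $(\theta,V)=(0,1)$. This gives an asynchronous operating point. The rotor slips forever while the bus voltage and frequency are exactly constant.

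**Example 2 (frequency alone is insufficient).** Take two classical machines at one bus, with $M=e=\kappa_d=\kappa_q=\kappa_f=1$, $D=0.1$, $P^g=\pm0.3$ and no governors. Connect the bus through a reactance $1/4$ to an infinite bus of voltage $1$. Then

$$Ve^{j\theta}=\left(4+e^{j\delta_1}+e^{j\delta_2}\right)/6 .$$

The set $\delta_1=-\delta_2=\delta$, $\omega_1=-\omega_2=\omega$ is invariant. On it, $\theta\equiv0$ and $V=(2+\cos\delta)/3$. The energy

$$W=\tfrac12\omega^2+\tfrac16\left[9-(2+\cos\delta)^2\right]$$

satisfies $\dot W=\omega(0.3-0.1\omega)$. Where $W\ge2$ we have $\omega^2\ge4/3$. Where $W=2$ and $\omega>0$ we have $\omega\le2$, so $\dot W>0$. Hence $\{W\ge2,\ \omega>0\}$ is positively invariant.

Both machines slip forever, although the bus frequency and the total active power are constant. So the voltage magnitudes in Property 1 and the reactive power in Theorem 4 cannot be omitted.

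**Example 3 (finiteness matters).** At constant voltage, an excited classical machine with $D=P^g=0$ and no governor is a pendulum. Choose a rotating motion with $\omega\ge1$, period $T_0$ and complex output $S(t)$.

Split the machine into $K$ equal units by dividing $M,\kappa_d,\kappa_q,\kappa_f$ by $K$, and shift their motions by multiples of $T_0/K$. The total output

$$\frac1K\sum_{k=1}^K S(t+kT_0/K)$$

retains only the harmonics of order divisible by $K$. Since $S$ is real analytic, the oscillation of this sum is $O(e^{-cK})$ for some $c>0$.

Exact cancellation is impossible by Theorem 4, but it can thus be approached exponentially fast. In particular, the constants in Theorem 8 cannot be uniform in the number of units, even at fixed total rating.

## VI. Concluding Remarks

For the model (1)–(3) under Assumptions 1 and 2, we replaced the non-degeneracy hypothesis of [1] by a necessary and sufficient condition. A bounded solution can conceal persistent motion from the buses only through steady induction operation of an unexcited machine. This confirms the conjecture of [1] for this class, including high-order machines and multi-unit plants for which no solution is non-degenerate.

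The proof relies on the machine structure and does not extend to arbitrary DAEs. It leaves open parallel machines that are not regular, as well as stator resistance, magnetic saturation, and limiters in the speed-driven control loops. The exponent in Theorem 8 is not explicit, and its dependence on the number of units remains to be determined.

## References

[1] P. Yang, F. Liu, T. Liu, and D. J. Hill, "Augmented synchronization of power systems," arXiv:2106.13166. Journal version: *IEEE Trans. Autom. Control*, pp. 3673–3688, 2024.

[2] P. Yang *et al.*, "Compositional and equilibrium-free stability certification for power systems, Part I: Theory," arXiv:2506.11406, 2025.

[3] P. Yang, L. Yang, and F. Liu, "Decentralized and equilibrium-set-oriented stability analysis and control for power systems," arXiv:2609.00497, 2026.

[4] X. Ru, C. Fu, Z. Li, X. Peng, and F. Liu, "Toward less conservative distributed stability analysis of power systems via matrix-valued differential passivity indices," arXiv:2605.04821, 2026.

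[5] A. Bobtsov, R. Ortega, N. Lorenz-Meyer, and J. Schiffer, "State observer for the fourth-order model of a salient pole synchronous generator with stator losses: Known and partially unknown input cases," arXiv:2410.04854, 2024.

[6] A. Kandivalasa and M. Netto, "Algebraic observability for power system dynamic state estimation," arXiv:2611.28305, 2026.

[7] R. Joly, "Observation and inverse problems in coupled cell networks," arXiv:1103.1720, 2011.

[8] C. Concordia, *Synchronous Machines: Theory and Performance*. Wiley, 1951.

[9] P. Kundur, *Power System Stability and Control*. McGraw-Hill, 1994.

[10] L. Zalcman, "A heuristic principle in complex function theory," *Amer. Math. Monthly*, vol. 82, pp. 813–817, 1975.

[11] A. Goriely, *Integrability and Nonintegrability of Dynamical Systems*. World Scientific, 2001.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

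[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
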